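# The Label Cost of Discrete Covariates in Surrogate-Assisted High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate-assisted regression learns the direction of a logistic coefficient vector from abundant surrogates that follow a single-index model, and uses the scarce gold labels to learn its length. When all covariates are discrete, as in genetic risk modeling, the surrogates need not identify the direction, so the labels must supply more. We determine how much more. Suppose there are $n$ labels and $N$ surrogates, the coefficient vector is $s$-sparse in $\mathbb R^p$, the unknown links are increasing with $k$ bounded derivatives, and each independent block of covariates has effect at most $\tau$. We show that the minimax squared error is of order
$$\frac{\log(2+n\tau^{2k})}{n}+\frac{s\log(ep/s)}{N}.$$
Thus the labels never pay for more than $O(\log n)$ parameters, however many are unidentified. The upper bound requires no density and no consistent supervised estimator, and is attained in linear time. The lower bound holds for independent genotypes with a known distribution.

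## 1 Introduction

### 1.1 Background

Biobanks record genotypes and diagnostic codes for hundreds of thousands of people, while the true disease status is often verified for only a few hundred. Liu, Liu, Guo and Cai (2026) proposed the SASH method for this situation. It estimates the direction of the risk coefficients from a single-index model (SIM) for the surrogates, and then fits an intercept and one slope to the labels. Its squared error is $O_p(1/n+s\log p/N)$.

That guarantee assumes that the risk score has a smooth density. The application motivating SASH uses gender, ethnicity and 336 genetic variants, all of which are discrete, and its authors leave discrete indices for future work. The difficulty is that a SIM with discrete covariates is generally not identified, even up to scale. This leads to our question: *how many parameters must the labels pay for when the surrogates cannot determine the direction?*

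### 1.2 Problem Setup

There are $M$ sites. At site $m$, the covariate vector $X\in\mathbb R^p$ has law $P_m$, and we observe $N_m$ independent copies of $(S,X)$, where $S$ is a surrogate. At site 1 we also observe $n$ further independent copies of $(Y,S,X)$, where $Y$ is the binary outcome. Put $N=\sum_mN_m$, $Z=(1,X^\top)^\top$ and $g(t)=e^t/(1+e^t)$. Following Liu et al. (2026), we assume
$$\mathbb P(Y=1\mid X)=g(\theta_0^\top Z)\ \text{ at site 1},\qquad \mathbb E(S\mid X)=f_m(\beta_0^\top X)\ \text{ at site }m,\tag{1}$$
where $\theta_0=(\alpha_0,\beta_0^\top)^\top$ and the links $f_m$ are unknown. The target is $\beta_0$.

For an example, let $X\in\{0,1,2\}^s$ and $\beta_0=(1,3^{-1},\ldots,3^{1-s})^\top$. Distinct genotypes then have distinct scores. Any sufficiently small change of $\beta_0$, in any direction, can be undone by a change of link. The surrogates therefore leave an $s$-dimensional set of candidates even when $N=\infty$, and one might expect the term $1/n$ to become $s/n$.

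### 1.3 Related Literature

The closest work is Liu et al. (2026). Besides a smooth index density, their theory requires a nondegenerate covariance of $X$ given the index, $n\gg s\log p$, and $s\lesssim N_m^{1/6}/\log(p\vee N_m)$. Earlier single-index methods for surrogates rely on Gaussian or linearity conditions on the design (Chakrabortty et al., 2017; Zhang et al., 2022). The multi-source method of Tian (2026) needs a differentiable covariate density. Imputation methods (Hou et al., 2023; Xia and Wainwright, 2024) instead pay for a model fitted to the labeled sample.

Non-identification with discrete regressors is classical, and bounds on the coefficients have been studied by Bierens and Hartog (1988), Horowitz (2009) and Komarova (2013). For the sparse monotone SIM, Dai et al. (2022) obtain error $\sqrt s\,N^{-1/3}$, up to logarithms, plus an identification radius that is assumed to be small. We know of no earlier result on the cost of resolving the unidentified directions with labels.

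Our method borrows slicing from Duan and Li (1991) and partialling out from Robinson (1988). Its surrogate score is of the type used by Kalai and Sastry (2009) and Balabdaoui et al. (2019), and its thresholding analysis follows Jain et al. (2014). We bound conditional means by mutual information as in Russo and Zou (2016).

### 1.4 Our Contribution

We prove matching upper and lower bounds showing that the labels pay for $\log(2+n\tau^{2k})$ parameters, up to constants. This has two consequences.

First, discreteness costs at most a factor $\log n$ in the label term, for every well-conditioned sub-Gaussian design. The cost does not grow with $s$ or $p$.

Second, the cost is real, and it disappears at an explicit effect size. Take $k=3$, the smoothness assumed for SASH, and suppose $s\log(ep/s)/N=O(1/n)$. On genotypes, the rate $1/n$ is then attainable exactly when $\tau=O(n^{-1/6})$. If $\tau$ is a constant, the optimal rate is $(\log n)/n$.

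Our estimator, SLICE (Surrogates and Labels In Complementary Estimation), groups subjects by their current risk score. It uses surrogates for comparisons within groups and labels for comparisons between groups. It allows $n\ll s\log p$ and sparsity nearly linear in $N$. Unlike SASH, it requires increasing links and overlap between sites.

## 2 Method

### 2.1 Outline of SLICE

Write $\|\cdot\|$ for the Euclidean norm, and let $\kappa\ge1$ be the constant in the assumptions of Section 3.1.

**Algorithm 1 (SLICE).** Split each data set into four equal parts.

- **Step I.** On each of the first three parts, run Algorithm 2 with order 1, taking $\Theta$ to be the ball of radius $\kappa$ about the origin.
- **Step II.** Find the two outputs closest to each other, and call either one $\widetilde\theta$.
- **Step III.** On the fourth part, run Algorithm 2 with order $k$, taking $\Theta$ to be the ball of radius $r_0$ about $\widetilde\theta$. Return the slope vector $\widehat\beta$.

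### 2.2 Details of the main steps

We describe one round of order $k$ at a current value $\theta=(a,b^\top)^\top$. It uses a fresh batch of $n'$ labeled subjects. At each site it also uses a fresh *auxiliary* batch and a fresh *main* batch, each of $N_m'$ unlabeled subjects. Put $N'=\sum_mN_m'$.

**Windows and slices.** Let $h=n^{-1/(2k)}$ and $J=\lceil h^{-1}\log n\rceil$. The grid $\{jh:|j|\le J\}$ divides the line into left-closed intervals of length $h$ and two half-lines, which we call *windows*.

At site $m$, take in each window the scores $b^\top X$ of the first $L$ auxiliary subjects falling there, or of all of them if there are fewer. These scores are the *pivots*. The grid points and pivots together are the cut points. A *slice* is either a single cut point or a maximal open interval containing none. Let $B$ denote the slice containing $b^\top X$.

**The surrogate score.** Let $\widehat{\mathbb P}_m$ denote the average over the main batch. On this batch, let $\Pi$ be the least-squares projection onto functions that are polynomials in $b^\top X$ of degree less than $k$ on each window. Set
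$$G_S^{(m)}=\widehat{\mathbb P}_m\{Z(S-\Pi S)\}.$$

**The label score.** Let $N_j$ be the number of main-batch subjects in slice $j$, and let $\bar Z_j$ be their mean of $Z$. Call the slice *retained* if $N_j>N_m'/n$. Summing over the labeled batch, set
$$\rho_j=\frac1{n'}\sum_i\{Y_i-g(\theta^\top Z_i)\}\mathbf 1(B_i=j),\qquad G_Y^{(m)}=\sum_{j\ \mathrm{retained}}\rho_j\bar Z_j .$$
This is the logistic score with each covariate vector replaced by its slice mean. The combined score is
$$G(\theta)=\sum_m\frac{N_m'}{N'}\big\{G_Y^{(m)}+\Lambda G_S^{(m)}\big\}.$$

**Algorithm 2.** Start at the center of $\Theta$. For $t=1,\ldots,T$, put $\omega_t=\{(T-t+1)(T-t+2)\}^{-1}$, take $n'=\lfloor\omega_tn/4\rfloor$ and $N_m'=\lfloor\omega_tN_m/8\rfloor$, and update
$$\theta\leftarrow\operatorname{Proj}_\Theta\operatorname{HT}_{\bar s}\{\theta+\eta G(\theta)\}.$$
Here $\operatorname{HT}_{\bar s}$ keeps the $\bar s$ entries of largest magnitude, or all entries if $\bar s>p$.

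### 2.3 Tuning strategy

The quantities $L,\Lambda,r_0,\eta$ are constants depending only on $\kappa$ and the order. We take $\bar s$ to be a large constant multiple of $s$, and $T$ a large constant multiple of $\log n$. The proofs specify these choices. None of them uses $\tau$ or the block structure below. The algorithm takes $O(Np)$ arithmetic operations.

## 3 Theoretical Results

### 3.1 Notations and Assumptions

Constants $c,C>0$ depend only on $(\kappa,k)$, as does the meaning of "$n$ large". Expectation at site $m$ is $\mathbb E_m$. Put $\Gamma=s\log(ep/s)$. For $q\le p+1$, put $\Gamma_q=q\log\{e(p+1)/q\}$ and $\|y\|_{(q)}=\max_{|I|\le q}\|y_I\|$.

**Assumption 1 (design).** For every $m$ and every unit vector $v$,
$$\mathbb E_m\exp\{(v^\top Z)^2/\kappa^2\}\le2,\qquad \mathbb E_1(v^\top Z)^2\ge1/\kappa,\qquad P_1\le\kappa P_m .$$
The covariates are partitioned into blocks that are independent under each $P_m$.

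Let $\|b\|_*$ be the largest Euclidean norm of the restriction of $b$ to a block.

**Assumption 2 (coefficients).** $\|\theta_0\|\le\kappa$, $\|\beta_0\|_0\le s$ and $\|\beta_0\|_*\le\tau\le\kappa$.

**Assumption 3 (surrogates).** For an integer $k\ge1$, each link satisfies $|f_m^{(j)}|\le\kappa$ for $1\le j\le k$, and $f_m'\ge g'/\kappa$. The residual $\varepsilon=S-f_m(\beta_0^\top X)$ satisfies $\mathbb E_m(e^{t\varepsilon}\mid X)\le e^{\kappa^2t^2/2}$ for all $t$.

**Assumption 4 (sample sizes).** $N_m\ge n$ for all $m$, and $\Gamma\le N/\log^4n$.

**Remark 1.** A single block is allowed, with $\tau=\kappa$, so the block structure is no restriction. In genetics, blocks represent independent loci, with arbitrary linkage inside each. The link conditions hold when $S$ is independent of $X$ given $Y$, provided the site's logistic intercept is bounded and $\mathbb E(S\mid Y=1)-\mathbb E(S\mid Y=0)$ is positive and of order one. Indeed, $f_m$ is then an affine function of a translate of $g$.

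### 3.2 Convergence Rates

The first lemma shows that slice means have small total variance in any dimension. This is why the label score has little noise.

**Lemma 1.** Under Assumption 1, let $B$ be a function of $b^\top X$ taking at most $L'$ values on each interval $[jh,(j+1)h)$, $j\in\mathbb Z$. Then
$$\mathbb E_m\|\mathbb E_m(Z\mid B)\|^2\le C\{\log L'+\log(2+\|b\|_*/h)\}.$$

The second shows that the combined score points toward $\theta_0$, even when the surrogates do not identify its direction.

**Lemma 2.** Under Assumptions 1–3, there are positive constants $L,\Lambda,c_1,C_1$ and $r_0\le\kappa$ such that the following holds for $n$ large. Fix $\theta$ with $\|\theta\|\le2\kappa$, and put $\Delta=\theta_0-\theta$ and $\delta=\|\Delta\|$. Suppose $\delta\le2\kappa$ if $k=1$, and $\delta\le2r_0$ if $k\ge2$. If $n^{3/4}\le n'\le n$, $\min_mN_m'\ge n^{3/4}$ and $N'\ge\Gamma_q\log n$, then
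$$\mathbb E\,\Delta^\top G(\theta)\ge c_1\delta^2-C_1/n,\tag{2}$$
$$\mathbb E\|G(\theta)\|_{(q)}^2\le C_1\Big\{\delta^2+\frac{n}{n'^2}\log(2+n\tau^{2k})+\frac{\Gamma_q}{N'}\Big\}.\tag{3}$$

**Theorem 1 (convergence rate of SLICE).** Under (1) and Assumptions 1–4, for $n$ large,
$$\mathbb E\|\widehat\beta-\beta_0\|^2\le C\mathcal R_k,\qquad \mathcal R_k:=\frac{\log(2+n\tau^{2k})}{n}+\frac{s\log(ep/s)}{N}.$$

One continuous risk factor removes the logarithm, with no change to the algorithm.

**Corollary 1.** Suppose in addition that $|\beta_{01}|\ge1/\kappa$ and that, under each $P_m$, $X_1$ has a conditional density bounded by $\kappa$ given the other covariates. Then $\mathbb E\|\widehat\beta-\beta_0\|^2\le C(1/n+\Gamma/N)$.

### 3.3 Comparison with Arbitrary Pooled-Data Estimators

A *genotype design* is a law, common to all sites, under which the $X_j$ are independent, each is a centered $\{0,1,2\}$-valued variable, and each has variance at least $1/\kappa$. For $\kappa\ge3$ it satisfies Assumption 1 with blocks of size one.

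**Theorem 2 (lower bound).** Let $\kappa$ exceed a constant depending on $k$. Suppose Assumption 4 holds, $n$ is large, $\tau\le1$, and $\max(\log n,\tau^{-2})\le s\le p/4$. For every genotype design,
$$\inf_{\widehat\beta}\sup\mathbb E\|\widehat\beta-\beta_0\|^2\ge c\mathcal R_k .$$
The supremum is over models with that design satisfying (1) and Assumptions 2–3. The infimum is over all estimators that use the pooled individual data and know the design.

**Remark 2.** The condition $s\tau^2\ge1$ says that the class contains coefficient vectors of unit length. The form of the rate can be seen from the construction. Effects of size $\tau$ can place the score on a lattice of spacing $\tau$, and $d$ smaller effects can refine the spacing to $\tau3^{-d}$. A link with $k$ bounded derivatives can hide a change of about $(\tau3^{-d})^k$ in these $d$ effects. This exceeds $n^{-1/2}$ until $d$ is of order $\log(n\tau^{2k})$.

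## 4 Conclusion and Discussion

Discrete covariates can leave every coefficient unidentified by the surrogates. Nevertheless, the labels need to supply only $\log(2+n\tau^{2k})$ parameters, and this order is exact.

The results are theoretical: we have not optimized constants or run experiments. They do not cover non-monotone links or sites without overlap. The lower bound concerns the SIM class, and need not persist when $S$ is known to be independent of $X$ given $Y$. SLICE uses $O(\log n)$ communication rounds, and we claim no formal privacy guarantee. In particular, the pivots are individual scores. For $k=1$ they can be omitted, because the only step that uses them, inequality (9), is then trivial.

## References

Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Statist.* 46.

Bierens, H. and Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. *J. Econometrics* 38.

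Chakrabortty, A., Neykov, M., Carroll, R. and Cai, T. (2017). Surrogate aided unsupervised recovery of sparse signals in single index models for binary outcomes. arXiv:1701.05230.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. *Electron. J. Statist.* 16.

Duan, N. and Li, K.-C. (1991). Slicing regression: a link-free regression method. *Ann. Statist.* 19.

Horowitz, J. (2009). *Semiparametric and Nonparametric Methods in Econometrics*. Springer.

Hou, J., Guo, Z. and Cai, T. (2023). Surrogate assisted semi-supervised inference for high dimensional risk prediction. *JMLR* 24.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Kalai, A. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.

Komarova, T. (2013). Binary choice models with discrete regressors: identification and misspecification. *J. Econometrics* 177.

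Liu, Y., Liu, M., Guo, Z. and Cai, T. (2026). Efficient modeling of surrogates to improve multi-source high-dimensional integrative regression. *JMLR* 27. arXiv:2302.04970.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Robinson, P. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Tian, Y. (2026). Multi-source transfer learning of sparse single-index models. arXiv:2606.29658.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xia, E. and Wainwright, M. (2024). Prediction aided by surrogate training. arXiv:2412.09364.

Zhang, Y., Liu, M., Neykov, M. and Cai, T. (2022). Prior adaptive semi-supervised learning with application to EHR phenotyping. *JMLR* 23.

## Appendix A. Proof of the Main Theorems

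### A.1 Proof Outline

Lemma 1 controls the label noise in Lemma 2. Lemma 2 makes each round a contraction in mean square, which gives Theorem 1. For Theorem 2, we construct a hypercube of coefficient vectors that share one law of $(S,X)$. The lemmas are proved in Appendix B.

### A.2 Proof of Theorem 1

**One run.** Consider a run of order $k$ with $\theta_0\in\Theta$. The same argument covers the runs of order 1, since Assumption 3 for $k$ implies it for 1. The center of $\Theta$ is $\bar s$-sparse, so all iterates are $2\bar s$-sparse. Put $q=\min(4\bar s,p+1)$, so that $\Gamma_q\le C(\bar s/s)\Gamma$. Since $\omega_t\ge(T+1)^{-2}$, Assumption 4 gives the batch-size conditions of Lemma 2 for $n$ large.

Let $y=\theta+\eta G(\theta)$. Let $I$ be the set kept by thresholding and $I_0$ the support of $\theta_0$. Every entry of $y$ on $I_0\setminus I$ is no larger in magnitude than every entry on $I\setminus I_0$. For $\bar s>s+1$, we also have $|I_0\setminus I|\le|I\setminus I_0|(s+1)/\bar s$. Hence
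$$\|y_{I_0\setminus I}\|^2\le\frac{s+1}{\bar s}\|(y-\theta_0)_{I\setminus I_0}\|^2 .$$
The triangle inequality gives $\|\operatorname{HT}_{\bar s}(y)-\theta_0\|\le\varsigma\|(y-\theta_0)_{I\cup I_0}\|$, where $\varsigma=1+\sqrt{(s+1)/\bar s}$.

Enlarge $I\cup I_0$ to include the support of $\theta$. Since projection onto $\Theta$ does not increase the distance to $\theta_0$, the next error $\Delta^+$ satisfies
$$\|\Delta^+\|^2\le\varsigma^2\big\{\delta^2-2\eta\Delta^\top G+\eta^2\|G\|_{(q)}^2\big\}.$$

We may assume $c_2:=c_1^2/C_1<1$. Take $\eta=c_1/C_1$, and choose $\bar s/s$ so that $\varsigma^2(1-c_2)\le1-c_2/2$. Each round uses fresh data, so Lemma 2 applies conditionally on the past and gives
$$\mathbb E\|\Delta_t\|^2\le(1-c_2/2)\,\mathbb E\|\Delta_{t-1}\|^2+C\omega_t^{-2}\mathcal R_k .$$
With $T=\lceil(2/c_2)\log n\rceil$, it follows that
$$\mathbb E\|\Delta_T\|^2\le\frac{4\kappa^2}{n}+C\mathcal R_k\sum_{j\ge0}(1-c_2/2)^j(j+2)^4\le C\mathcal R_k.\tag{4}$$

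**Combining the runs.** By (4) and Markov's inequality, each output of Step I is farther than $r_0/3$ from $\theta_0$ with probability at most $C\mathcal R_1$. Suppose at least two outputs are within $r_0/3$ of $\theta_0$. Then the closest pair is at distance at most $2r_0/3$ and contains one of them, so $\|\widetilde\theta-\theta_0\|\le r_0$. By independence,
$$\mathbb P(\|\widetilde\theta-\theta_0\|>r_0)\le C\mathcal R_1^2\le C(1/n+\Gamma/N).$$
On this exceptional event the loss is at most $9\kappa^2$. On its complement, (4) applies to Step III. ∎

### A.3 Proof of Theorem 2

In every model below, $\alpha_0=0$, all sites are identical, and $S$ is Bernoulli and independent of $Y$ given $X$. Since $g'\le1/4$ and $\operatorname{Var}(X_j)\le1$, one logistic observation contributes Kullback–Leibler divergence at most $\|\beta-\beta'\|^2/8$. We use the two-point, Assouad and Fano bounds (Tsybakov, 2009, Chapter 2).

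Put $d_0=\lceil1/(4\tau^2)\rceil$. For $d\ge0$, define
$$\bar\beta=\tau(\underbrace{1,\ldots,1}_{d_0},3^{-1},\ldots,3^{-d},0,\ldots,0)^\top .$$
Then $1/2\le\|\bar\beta\|\le2$.

**The term $1/n$.** Take $d=0$ and $\lambda=1-n^{-1/2}$. The coefficient $\bar\beta$ with link $t\mapsto g(\lambda t)$, and the coefficient $\lambda\bar\beta$ with link $g$, give the same law of $(S,X)$. Both links satisfy Assumption 3. The total divergence is at most $1/2$, so the risk is at least $c/n$.

**The logarithm.** Let $d=\lfloor\log(n\tau^{2k})/(4k\log3)\rfloor$, and suppose $d\ge1$. The conditions on $s$ give $d_0+d\le s$. Put $\gamma=\tau3^{-d}$ and $\epsilon=a_0/\sqrt n$, where $a_0\le1/8$ is a small constant. Since $9^{kd}\le\tau^k\sqrt n$ and $d\le3^{kd}$, we have $d\epsilon\le a_0\gamma^k$. For $\sigma\in\{-1,1\}^d$, set
$$\beta_\sigma=\bar\beta+\epsilon\sum_{j=1}^d\sigma_je_{d_0+j}.$$
These vectors satisfy Assumption 2.

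Any two values of $\bar\beta^\top X$ differ by a multiple of $\gamma$. By uniqueness of finite ternary expansions, each value $t$ determines $X_{d_0+1},\ldots,X_{d_0+d}$. Thus $(\beta_\sigma-\bar\beta)^\top X$ is a function $\epsilon_\sigma(t)$ of $t$, and
$$|\epsilon_\sigma(t)|\le2d\epsilon\le2a_0\gamma^k\le\gamma/4 .$$

Fix a smooth function $\chi$ that equals 1 on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Summing over the values $t$ of $\bar\beta^\top X$, define
$$\psi_\sigma(u)=\sum_t\epsilon_\sigma(t)\,\chi\Big(\frac{u-t}{\gamma}\Big),\qquad f_\sigma(u)=g\{u-\psi_\sigma(u)\}.$$
The summands have disjoint supports, so $|\psi_\sigma^{(j)}|\le C_ka_0$ for $0\le j\le k$. Choose $a_0$ so that this bound is at most $1/2$. Then $f_\sigma'\ge g'/4$, and the first $k$ derivatives of $f_\sigma$ are bounded in terms of $k$. Hence Assumption 3 holds.

By construction, $f_\sigma(\beta_\sigma^\top X)=g(\bar\beta^\top X)$. The law of $(S,X)$ is therefore the same for all $\sigma$, and only the labels contribute to the divergence. Between neighboring sign vectors it is at most $n(2\epsilon)^2/8=a_0^2/2$. Assouad's lemma gives risk at least $cd/n$. Together with the previous bound, this gives $c\log(2+n\tau^{2k})/n$.

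**The term $\Gamma/N$.** Take every link equal to $g$. For $s\le p/4$, there are at least $e^{c\Gamma}$ binary vectors with $s$ ones and pairwise Hamming distances at least $s/2$ (Massart, 2007, Lemma 4.10). Multiply them by $\{a_1\Gamma/(sN)\}^{1/2}$, where $a_1\le1$. This factor is at most $s^{-1/2}\le\tau$, so Assumption 2 holds.

Squared distances between the resulting vectors are at least $a_1\Gamma/(2N)$. There are $N+2n\le3N$ binary responses, so all divergences are at most $a_1\Gamma$. For small $a_1$, Fano's lemma gives risk at least $c\Gamma/N$. ∎

## Appendix B. Auxiliary Proofs

### B.1 Proof of Lemma 1

Work under $P_m$, and write $H$ for entropy and $\mathcal I$ for mutual information. Put $B_0=\lfloor b^\top X/h\rfloor$.

For any set $A$ of coordinates and any law $Q$ for $X_A$, the Donsker–Varadhan inequality and sub-Gaussianity give
$$v^\top(\mathbb E_QX_A-\mathbb EX_A)\le\mathrm{KL}(Q\,\|\,P_{X_A})+C\|v\|^2 .$$
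Optimize over $v$, take $Q$ to be the law of $X_A$ given $B$, and average. Since $H(B\mid B_0)\le\log L'$, we obtain
$$\mathbb E\|\mathbb E(X_A\mid B)-\mathbb EX_A\|^2\le C\,\mathcal I(X_A;B)\le C\{\mathcal I(X_A;B_0)+\log L'\}.\tag{5}$$
Also $\|\mathbb EZ\|\le C$. Put $t=\|b\|_*$. It suffices to partition the coordinates into at most two sets $A$, each satisfying $\mathcal I(X_A;B_0)\le C+\log(2+t/h)$.

Let $\sigma^2=\operatorname{Var}(b^\top X)$. An integer-valued variable of variance $w$ has entropy at most $\frac12\log\{2\pi e(w+1/12)\}$, so
$$H(B_0)\le C+\log(1+\sigma/h).$$
If some block contributes variance at least $\sigma^2/3$, then $\sigma\le Ct$, and we take $A$ to be the set of all coordinates.

Otherwise, divide the blocks into two groups $A$ and $A'$, each contributing variance at least $\sigma^2/3$. Assumption 1 implies $\operatorname{Var}_m(v^\top X)\ge\|v\|^2/\kappa^2$. The centered contribution of each block therefore has third absolute moment at most $Ct$ times its variance. By the Berry–Esseen theorem for independent summands, $b_{A'}^\top X_{A'}$ is within Kolmogorov distance $Ct/\sigma$ of the Gaussian with the same mean and variance. So it gives probability at most $C(h+t)/\sigma$ to any interval of length $h$.

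Independence of $X_A$ and $X_{A'}$ now gives $H(B_0\mid X_A)\ge\log_+\{\sigma/(h+t)\}-C$. Hence
$$\mathcal I(X_A;B_0)\le C+\log(1+\sigma/h)-\log_+\frac{\sigma}{h+t}\le C+\log(2+t/h).$$
The same argument applies to $A'$. ∎

### B.2 Proof of Lemma 2

Put $U=\Delta^\top Z$ and $V=(\beta_0-b)^\top X$. They differ by a constant, and both have sub-Gaussian norm at most $C\delta$. The number of slices is at most $K=(2L+2)(2J+2)$. For fixed $L$, we have $K\log n=o(n^{3/4})$.

Until Step 4, fix a site and write $f=f_m$ and $\widehat{\mathbb P}=\widehat{\mathbb P}_m$. Given the pivots, define
$$p_j=P_m(B=j),\qquad \mu_j=\mathbb E_m(Z\mid B=j),\qquad \nu=\mathbb E_m\operatorname{Var}_m(V\mid B).$$
Slices with $p_j=0$ are also null under $P_1$, and we ignore them.

**Step 1: the label score.** Condition on the pivots. Let $r=g(\theta_0^\top Z)-g(\theta^\top Z)$ and $\bar\rho_j=\mathbb E\rho_j=\mathbb E_1\{r\mathbf 1(B=j)\}$. Since $|r|\le|U|$ and $P_1\le\kappa P_m$, Cauchy–Schwarz gives
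$$\sum_j\bar\rho_j^2/p_j\le\kappa\,\mathbb E_1r^2\le C\delta^2.\tag{6}$$

Always $rU\ge0$, and $rU\ge g'(R_0)U^2$ when $|\theta^\top Z|$ and $|\theta_0^\top Z|$ are both at most $R_0$. For a large constant $R_0$, the complementary event contributes at most $\delta^2/(2\kappa)$ to $\mathbb E_1U^2$. Hence $\mathbb E_1(rU)\ge c_0\delta^2$ for a constant $c_0>0$. Moreover, $\mathbb E_1(U-\Delta^\top\mu_B)^2\le\kappa\nu$. Therefore
$$\sum_j\bar\rho_j\Delta^\top\mu_j\ge c_0\delta^2-C\delta\sqrt\nu\ge\tfrac34c_0\delta^2-C_0\nu,$$
where $c_0$ and $C_0$ do not depend on $L$.

Let $\pi_j$ be the probability that slice $j$ is not retained. Applying Chebyshev's inequality when $p_j\ge2/n$ shows that $p_j\pi_j\le2/n+4/N_m'$ for every $j$. By (6) and Cauchy–Schwarz,
$$\sum_j\pi_j|\bar\rho_j\Delta^\top\mu_j|\le C\delta\,(\mathbb E_mU^4)^{1/4}\Big(\sum_jp_j\pi_j\Big)^{1/4}=o(1)\delta^2 .$$
The conditional mean of $G_Y^{(m)}$ is $\sum_j(1-\pi_j)\bar\rho_j\mu_j$. Averaging over the pivots gives
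$$\mathbb E\,\Delta^\top G_Y^{(m)}\ge\{\tfrac34c_0-o(1)\}\delta^2-C_0\,\mathbb E\nu.\tag{7}$$

**Step 2: the surrogate score.** Let $u$ be the left endpoint of the subject's window, or the finite endpoint if the window is a half-line. Put $\zeta=b^\top X-u$. On bounded windows $|\zeta|\le h$, and on the half-lines $|\zeta|\le|b^\top X|$ with $|b^\top X|\ge\log n$. Sub-Gaussian tails give $\mathbb E_m|\zeta|^{4k}\le Ch^{4k}=C/n^2$.

Write $F=f(\beta_0^\top X)=f(u+\zeta+V)$ and $F_0=\sum_{i<k}f^{(i)}(u)\zeta^i/i!$. The function $F_0$ lies in the range of $\Pi$. Put $D=V-\Pi V$. Since $\Pi$ is self-adjoint and fixes constants,
$$\mathbb E\,\Delta^\top G_S^{(m)}=\mathbb E\widehat{\mathbb P}(DS)=\mathbb E\widehat{\mathbb P}(DF).$$

We decompose $\widehat{\mathbb P}(DF)=\widehat{\mathbb P}W+\widehat{\mathbb P}(DE)$, with $W\ge0$, as follows.

- If $k=1$, put $E=F-f(u+V)$, so that $|E|\le\kappa|\zeta|$. The function $f(u+\Pi V)$ is constant on windows and hence orthogonal to $D$. We may therefore take $W=D\{f(u+V)-f(u+\Pi V)\}$.
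- If $k\ge2$, put $E=F-F_0-f'(u)V$, so that $|E|\le\kappa(|\zeta|^k+|\zeta V|+V^2)$. The function $F_0+f'(u)\Pi V$ is orthogonal to $D$. We may therefore take $W=f'(u)D^2$.

Since $\widehat{\mathbb P}D^2\le\widehat{\mathbb P}V^2$, Cauchy–Schwarz gives
$$\mathbb E\,\Delta^\top G_S^{(m)}\ge\mathbb E\widehat{\mathbb P}W-C\delta n^{-1/2}-C\delta^2(h+\delta)\mathbf 1(k\ge2).\tag{8}$$

**Step 3: $W$ controls $\nu$.** Fix $R\ge1$, and let $\phi$ be $\Pi V$ clipped to $[-R\delta,R\delta]$. On the event $\{|u|\le R,\ |V|\le R\delta\}$, the value $\phi$ lies between $V$ and $\Pi V$. In both cases of Step 2, Assumption 3 then gives
$$W\ge w(V-\phi)^2,\qquad w=g'(R+2\kappa R)/\kappa .$$
The complementary event has probability at most $Ce^{-cR^2}$, and always $|V-\phi|\le|V|+R\delta$. Hence
$$\mathbb E\widehat{\mathbb P}(V-\phi)^2\le w^{-1}\mathbb E\widehat{\mathbb P}W+C\delta^2/R .$$

We next show that $\phi$ is nearly constant on slices. On each window it is a clipped polynomial with at most $k$ monotone pieces. Its oscillations over the slices of that window therefore sum to at most $2kR\delta$. Each oscillation is at most $2R\delta$, and it is zero on one-point slices. Writing $\bar\phi_B$ for the sample mean of $\phi$ in the slice, we get
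$$\widehat{\mathbb P}(\phi-\bar\phi_B)^2\le\frac{4kR^2\delta^2}{N_m'}\sum_{\text{windows}}\max_jN_j,$$
where each maximum runs over the open slices of the window.

Consider a window of probability $\pi>0$, and condition on its having $i$ pivots. Two new draws from the window share an open slice only if they are adjacent among the $i+2$ points, with ties broken at random. By exchangeability, adjacency has probability $2/(i+2)$. Since $i=\min\{L,\operatorname{Bin}(N_m',\pi)\}$, this probability has mean at most $2/L+2/(N_m'\pi)$. Summing over the open slices of the window gives
$$\mathbb E\sum_jN_j^2\le3N_m'\pi+2(N_m'\pi)^2/L .$$
Taking square roots and summing over windows, we obtain
$$\mathbb E\widehat{\mathbb P}(\phi-\bar\phi_B)^2\le4kR^2\delta^2\big\{\sqrt{2/L}+\sqrt{3K/N_m'}\big\}.\tag{9}$$

Let $\widehat\nu=\widehat{\mathbb P}(V-\bar V_B)^2$, where $\bar V_B$ is the sample mean of $V$ in the slice. Sample means minimize squared error, so
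$$\widehat\nu\le2\widehat{\mathbb P}(V-\phi)^2+2\widehat{\mathbb P}(\phi-\bar\phi_B)^2 .$$
On the other hand, given the pivots,
$$\mathbb E\widehat\nu=\nu-\frac1{N_m'}\sum_j\mathbb P(N_j>0)\operatorname{Var}_m(V\mid B=j)\ge\nu-C\delta^2\sqrt{K/N_m'}.$$
The last inequality uses $\mathbb P(N_j>0)\le\sqrt{N_m'p_j}$, Cauchy–Schwarz and $\mathbb E_mV^4\le C\delta^4$. Combining these bounds gives
$$\mathbb E\nu\le2w^{-1}\mathbb E\widehat{\mathbb P}W+C_2\delta^2\{R^{-1}+R^2L^{-1/2}+o(1)\},\tag{10}$$
where $C_2$ does not depend on $R$ or $L$.

**Step 4: proof of (2).** Choose $R$, and then $L$, so that $C_0C_2(R^{-1}+R^2L^{-1/2})\le c_0/4$. Take $\Lambda=2C_0/w$. When (7), (8) and (10) are combined, the terms in $W$ cancel, leaving
$$\mathbb E\,\Delta^\top\{G_Y^{(m)}+\Lambda G_S^{(m)}\}\ge\{c_0/2-o(1)\}\delta^2-C\delta n^{-1/2}-C\delta^3\mathbf 1(k\ge2).$$
Choose $r_0$ so that the last term is at most $c_0\delta^2/8$ in magnitude, and use $C\delta n^{-1/2}\le c_0\delta^2/8+C'/n$. Averaging over sites proves (2).

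**Step 5: proof of (3).** We use three standard facts.

1. If $\mathbb Ee^{v^\top\xi}\le e^{\sigma^2\|v\|^2/2}$ for all $q$-sparse $v$, then $\mathbb E\|\xi\|_{(q)}^2\le C\sigma^2\Gamma_q$. We call $\sigma^2$ a variance proxy.
2. Let $\widehat\lambda$ be the supremum, over $q$-sparse unit vectors $v$, of the average of $(v^\top Z)^2$ over the pooled main batches. If $N'\ge\Gamma_q$, then $\mathbb E\widehat\lambda^2\le C$.
3. Given $B=j$, the vector $Z-\mu_j$ has variance proxy $C\log(e/p_j)$.

The first two follow by a union bound over $1/2$-nets on all supports, which have total size $e^{C\Gamma_q}$. The third follows from $\mathbb E_m[\exp\{(v^\top Z)^2/\kappa^2\}\mid B=j]\le2/p_j$ and Jensen's inequality.

For the surrogate score, write $S-\Pi S=(I-\Pi)(F-F_0)+(I-\Pi)\varepsilon$. The first part contributes squared $\|\cdot\|_{(q)}$ norm at most $\widehat\lambda$ times the pooled average of $(F-F_0)^2$. Since $|F-F_0|\le\kappa(|V|+|\zeta|^k)$, its expectation is at most $C(\delta^2+1/n)$ by Cauchy–Schwarz. Given the covariates, the second part contributes a vector with variance proxy $\kappa^2\widehat\lambda/N'$. Its expected squared norm is at most $C\Gamma_q/N'$.

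For the label score, write
$$\rho_j\bar Z_j=\bar\rho_j\mu_j+(\rho_j-\bar\rho_j)\mu_j+\rho_j(\bar Z_j-\mu_j).$$
Let $\xi_1,\xi_2,\xi_3$ be the corresponding sums over retained slices, averaged over sites with weights $N_m'/N'$.

For a unit vector $v$, we have $\sum_jp_j(v^\top\mu_j)^2\le C$. Together with (6), this gives $\|\xi_1\|\le C\delta$.

Given the unlabeled data, each site's part of $\xi_2$ is the centered average of $n'$ independent vectors of norm at most $\|\mu_B\|$. Apply Lemma 1 with $L'=2L+2$, and use $P_1\le\kappa P_m$ and $\|b\|_*\le\tau+\delta$. Convexity over sites gives
$$\mathbb E\|\xi_2\|^2\le\frac C{n'}\log\Big(2+\frac{\tau+\delta}h\Big)\le\frac C{n'}\big\{\log(2+n\tau^{2k})+\delta\sqrt n\big\}.\tag{11}$$
This has the form required in (3), because $\delta\sqrt n/n'\le\delta^2+n/n'^2$.

For $\xi_3$, condition on the pivots, the labeled batch and all slice memberships. By the third fact, $\xi_3$ has variance proxy
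$$\sigma^2=C\sum_m\Big(\frac{N_m'}{N'}\Big)^2\sum_{j\ \mathrm{retained}}\frac{\rho_j^2\log(e/p_j)}{N_j}.$$
The bound $\mathbb E(N_j+1)^{-1}\le(N_m'p_j)^{-1}$ and Markov's inequality give
$$p_j\log(e/p_j)\,\mathbb E\frac{\mathbf 1(j\ \mathrm{retained})}{N_j}\le\frac{\min(2,n^2p_j^2)\log(e/p_j)}{N_m'}\le\frac{C\log n}{N_m'}.$$
Given the pivots, $\rho_j$ is independent of $N_j$, and $\mathbb E\rho_j^2\le\bar\rho_j^2+\kappa p_j/n'$. By (6) and the first fact,
$$\mathbb E\|\xi_3\|_{(q)}^2\le\frac{C\Gamma_q\log n}{N'}\Big(\delta^2+\frac K{n'}\Big)\le C\Big(\delta^2+\frac{\Gamma_q}{N'}\Big).$$
Adding the bounds proves (3). ∎

### B.3 Proof of Corollary 1

The logarithm enters only through (11).

If $\delta\le1/(2\kappa)$, then $|b_1|\ge1/(2\kappa)$. Take $A=\{2,\ldots,p\}$. Given $X_A$, each value of $B_0$ has probability at most $2\kappa^2h$. Since $H(B_0)\le C+\log(1/h)$, we have $\mathcal I(X_A;B_0)\le C$. By (5) and $\mathbb E_mX_1^2\le C$, it follows that $\mathbb E\|\xi_2\|^2\le C/n'$.

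If $\delta>1/(2\kappa)$, the first bound in (11) is at most $C(\log n)/n'\le C\delta^2$.

Thus (3) holds with its logarithm replaced by 1, and the proof of Theorem 1 applies unchanged. ∎
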